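# What orthogonality costs a population of grid cells

Claude

*Autonomous unpublished manuscript*

## Abstract

In the pattern formation theory of grid cells, a population is an orthonormal basis of a band of spatial frequencies, and a weak nonlinearity chooses the basis. Which firing patterns can such a complete population have? We prove that every stationary random field with a flat spectrum on the band is a local limit of exactly orthonormal populations in large periodic arenas. For nonlinearities whose slope grows at most linearly, this reduces the many-cell optimization to an optimization over one random field. For a cubic–quartic nonlinearity in an explicit parameter range, we solve the problem in the narrow-band limit: optimal cells are locally perfect hexagonal grids. Yet when the ratio of the band's outer and inner radii is below $\sqrt2$, every population stays a fixed distance from periodic three-wave grids, so optimal cells must carry defects or slow distortions. When the ratio exceeds $\sqrt2$, pure three-wave grids are not optimal for this nonlinearity even locally.

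## 1 Introduction

Can all the cells in a population be hexagonal at once? Grid cells fire on hexagonal lattices [1], and nonnegative principal components of center-surround place cells look similar [2]. Sorscher, Mel, Ganguli and Ocko [3] explained this in two steps. Linear encoding of position selects a band of frequencies. A weak nonlinearity then selects triplets of waves whose wavevectors sum to zero.

For many cells, their theory requires the maps to be orthonormal and to span the band. They simulate this problem, compare several candidate pairs of cells, and conclude that it favors a hierarchy of hexagonal grids [3, Section 4 and Lemma B.3]. A complete basis, however, must satisfy about $n^2/2$ constraints on $n^2$ coefficients, and patterns that suit one or two cells need not fit together.

Later work applied the theory to trained path integrators [4], and [5] reviews its successes and objections to it. Population optima have been analyzed for other objectives, including similarity matching [6] and path-integrable codes [7]. A gap between general and lattice-structured orthonormal bases was recently found in time–frequency analysis [8]. We know of no work that determines what the orthogonality constraint of [3] allows.

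Here we show that the answer differs between local and global structure. Locally, in a large arena, any statistics with the correct mean power spectrum can be realized. This lets us solve the many-cell problem in the narrow-band limit for a family of cubic–quartic nonlinearities. Globally, in a narrow band, no population consists of periodic three-wave grids, even approximately. All proofs are in the appendices.

## 2 Encoding with many cells is an optimization over bases

Write $e(t)=e^{2\pi it}$. The arena is the torus $\mathbb R^2/L\mathbb Z^2$. We write $\langle f\rangle$ for the average over it, and $\|f\|^2=\langle f^2\rangle$. Fix a band
$$\Omega=\{k\in\mathbb R^2: k_-\le |k|\le k_+\},\qquad 0\le k_-<k_+ .$$
Gaussian place cells give a disc, and center-surround place cells give an annulus. Let $V_L$ be the space of real maps with frequencies in $\Omega\cap L^{-1}\mathbb Z^2$. Its dimension is $n\sim|\Omega|L^2$.

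A **population** is an orthonormal basis $G=(g_1,\dots,g_n)$ of $V_L$. When $V_L$ is the top eigenspace of the place cell correlation matrix, all populations encode position equally well. In the weak-nonlinearity limit of [3, Eq. 11], the tie is broken by the score
$$S(G)=\frac1n\sum_{j=1}^n\langle\sigma(g_j)\rangle,\qquad \Phi_L=\max_G S(G). \tag{1}$$

To describe a population locally, choose a cell $J$ and a position $U$ uniformly at random, and set
$$X_G(x)=g_J(U+x).$$
This is a stationary random field, as in the Benjamini–Schramm view of eigenfunctions [9], and $S(G)=\mathbb E\,\sigma(X_G(0))$.

The spectral measure $\mu_X$ of a real stationary field is defined by $\mathbb E X(x)X(0)=\int e(k\cdot x)\,d\mu_X$. We call $X$ **white** if $\mu_X$ is the uniform probability measure on $\Omega$. If $\mu_X$ lies in a fixed ball, then $X=\varphi*X$ for a fixed Schwartz function $\varphi$. Derivatives of $X$ therefore inherit its moments, and families of bounded variance are tight in $C^\infty(\mathbb R^2)$. Convergence in law refers to this space.

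A **triad** is a set $\{\pm k_1,\pm k_2,\pm k_3\}$ with $k_1+k_2+k_3=0$ and $k_1,k_2$ not collinear. A **hexagonal map** is a function
$$h(x)=\sqrt{2/3}\,\sum_{i=1}^3\cos\big(2\pi k_i\cdot(x-x_0)\big) \tag{2}$$
built on a triad. It is **regular** if the $|k_i|$ are equal. Every hexagonal map has second, third and fourth moments $1$, $\sqrt{2/3}$ and $5/2$.

## 3 Locally, orthogonality constrains only the power spectrum

Every population satisfies $\sum_j g_j(x)g_j(y)=\sum_k e(k\cdot(x-y))$, where $k$ runs over $\Omega\cap L^{-1}\mathbb Z^2$. So any limit of the fields $X_G$ that retains their variance is white. Our main result is the converse.

**Theorem 1.** *Let $X$ be white, and let $p\ge2$ with $\mathbb E|X(0)|^p<\infty$. If $p>2$, assume that almost every sample of $X$ is a trigonometric polynomial. Then there are populations $G_L$ such that, as $L\to\infty$,*
$$X_{G_L}\to X\ \text{ in law},\qquad \mathbb E|X_{G_L}(0)|^p\to\mathbb E|X(0)|^p .$$

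With $p=2$, this covers every white field. For example, a regular hexagonal map with $k_1$ uniform on $\Omega$ and uniform phases is white. So there are exactly orthonormal populations in which almost every cell, near almost every point, is almost a perfect grid. The same holds for stripes, squares and quasicrystals.

The construction divides the arena into domains and gives each cell its own pattern in each domain. The patterns are assigned by an orthogonal matrix built over a finite field. Two cells may be strongly correlated within one domain, but their correlations cancel across the arena.

**Corollary 2.** *If $|\sigma(s)-\sigma(t)|\le C(1+|s|+|t|)|s-t|$, then*
$$\lim_{L\to\infty}\Phi_L=\sup\{\mathbb E\,\sigma(X(0)) : X\text{ white}\}.$$

The right side involves a single field and no orthogonality. The hypothesis covers the linear and quadratic penalties on negative firing rates.

These results also show that breaking the symmetry $g\to-g$ does not by itself produce extended grids. Take the white hexagonal field above, multiply it by $\theta^{-1/2}$ with probability $\theta$, and set it to zero otherwise. The result is white for every $\theta\in(0,1]$. Letting $\theta\to0$ has two consequences.

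- For $\sigma(t)=t^3$, Theorem 1 gives $\Phi_L\to\infty$, whereas hexagonal maps score only $\sqrt{2/3}$.
- For $\sigma(t)=\min(t,0)$, it gives $\Phi_L\to0$. Since $|\frac1n\sum_j\langle g_j\rangle|\le n^{-1/2}$, optimal populations satisfy $\frac1n\sum_j\langle|g_j|\rangle\to0$. A typical cell is then nearly silent on most of the arena.

## 4 A narrow band favors locally hexagonal cells

We therefore add a saturating term to the cubic nonlinearity, as in Landau theory [10]. Let
$$\sigma(t)=\sqrt6\,b\,t^3-t^4,\qquad 1\le b<\tfrac52,\qquad \Omega=\{1\le|k|\le\rho\}. \tag{3}$$
Every hexagonal map has score $\Phi_*=2b-\frac52$.

**Theorem 3.** *In the setting (3):*

1. *For every $\rho>1$, $\liminf_{L\to\infty}\Phi_L\ge\Phi_*$.*
2. *Let $\rho_i\to1$, and let $G_i$ be populations for these bands, in arenas of any size, with $\liminf S(G_i)\ge\Phi_*$. Then $S(G_i)\to\Phi_*$, and every subsequential limit of $X_{G_i}$ is almost surely a regular hexagonal map.*
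3. *If $\rho>\sqrt2$, then $\liminf_{L\to\infty}\Phi_L>\Phi_*$.*

Parts 1 and 2 solve the many-cell problem as $L\to\infty$ and then $\rho\to1$. In this limit the optimal score is $\Phi_*$ and optimal cells are locally perfect grids. No ansatz is placed on the competing populations.

Part 3 shows that a hierarchy of pure three-wave grids is not optimal in a band of ratio greater than $\sqrt2$. The overtone corrections considered in [3, Lemma B.3] need a frequency ratio of $2$. The improvement here appears earlier, and comes from a square lattice on which one triad can be given a fourth wave.

## 5 Globally, orthogonality frustrates periodic grids

One might expect the locally perfect grids of Theorem 3 to be periodic across the arena. They cannot all be.

**Theorem 4.** *Let $\Omega=\{1\le|k|\le\rho\}$ with $1<\rho<\sqrt2$. For every $L$ with $n>0$, every population, and all $L$-periodic hexagonal maps $h_1,\dots,h_n$,*
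$$\frac1n\sum_j\|g_j-h_j\|^2\ge10^{-4}.$$
*Moreover, for $\sigma$ as in (3), there is $c(b)>0$ with the following property. If each cell's frequencies lie in a single triad in $L^{-1}\mathbb Z^2$, with any amplitudes and phases, then $S(G)\le\Phi_*-c(b)$.*

The obstruction is the three-wave resonance that makes hexagons attractive. The squares of the cells sum to a constant, while the square of a hexagonal map contains a multiple of the map itself. Cells sharing a triad would therefore have to sum to zero, which orthonormal cells cannot do.

Together with Theorem 3(1), this shows that in large arenas the three-wave ansatz loses a fixed amount per cell, however narrow the band. Populations with domain walls recover the loss.

## 6 Discussion

The hexagons of the pattern formation theory survive the passage to a complete population, in a weaker form than expected. For the nonlinearity (3) they are optimal as local patterns in the narrow-band limit. They cannot all be periodic below the ratio $\sqrt2$, and they are not optimal as pure three-wave patterns above it. Whiteness also prevents a limiting population from concentrating on a discrete set of wavelengths. This supports the suspicion in [3] that the geometric hierarchy in their simulations comes from discretization.

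Several questions remain open. We have not shown that $\lim_L\Phi_L=\Phi_*$ for any fixed $\rho>1$, so $\sqrt2$ is only an upper bound on a possible threshold. Theorem 4 uses the periodic boundary and does not identify the cheapest defects, which might be as mild as a seam. Our construction gives no useful bound on the arena size it needs. Finally, the results concern optima of the encoding objective, and do not address gradient descent or path integration.

## References

[1] T. Hafting, M. Fyhn, S. Molden, M.-B. Moser, E. Moser. Microstructure of a spatial map in the entorhinal cortex. *Nature*, 2005.

[2] Y. Dordek, D. Soudry, R. Meir, D. Derdikman. Extracting grid cell characteristics from place cell inputs using non-negative principal component analysis. *eLife*, 2016.

[3] B. Sorscher, G. Mel, S. Ganguli, S. Ocko. A unified theory for the origin of grid cells through the lens of pattern formation. *NeurIPS*, 2019.

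[4] B. Sorscher, G. Mel, S. Ocko, L. Giocomo, S. Ganguli. A unified theory for the computational and mechanistic origins of grid cells. *Neuron*, 2023.

[5] W. Dorrell, J. Whittington. If grid cells are the answer, what is the question? arXiv:2601.12424.

[6] A. Sengupta et al. Manifold-tiling localized receptive fields are optimal in similarity-preserving neural networks. *NeurIPS*, 2018.

[7] W. Dorrell, P. Latham, T. Behrens, J. Whittington. Actionable neural representations: grid cells from minimal constraints. *ICLR*, 2023.

[8] Orthogonality is free, lattices are not: a sharp Balian–Low theorem via Zak vortices. arXiv:2612.43835.

[9] M. Abert, N. Bergeron, E. Le Masson. Eigenfunctions and random waves in the Benjamini–Schramm limit. arXiv:1810.05601.

[10] M. Cross, P. Hohenberg. Pattern formation outside of equilibrium. *Rev. Mod. Phys.*, 1993.

[11] J.-P. Kahane. Sur les polynômes à coefficients unimodulaires. *Bull. London Math. Soc.*, 1980.

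[12] OpenAI. Asymptotically minimal maxima of real Littlewood polynomials. Preprint, 2026.

[13] R. Wilson. Cyclotomy and difference families in elementary abelian groups. *J. Number Theory*, 1972.

[14] S. Graham, G. Kolesnik. *Van der Corput's Method of Exponential Sums*. Cambridge, 1991.

[15] R. Lidl, H. Niederreiter. *Finite Fields*. Cambridge, 1997.

[16] A. Zygmund. On Fourier coefficients and transforms of functions of two variables. *Studia Math.*, 1974.

## A Populations with prescribed local statistics

We first build orthogonal matrices with prescribed blocks. Two ideas are borrowed. Flattening Fourier coefficients with quadratic phases is classical [11], and its use in auxiliary variables to equalize many coefficients follows [12]. Placing linear forms in prescribed multiplicative cosets is Wilson's method [13].

**Lemma A.1.** *Let $p\geq2$, and let $\xi=(\xi_0,\dots,\xi_{m-1})\in\mathbb C^m$ be random, with finite $p$th moment and $\mathbb E|\xi_c|^2=1$. Suppose its law is invariant under $\xi_c\mapsto e(\nu_c\cdot t)\xi_c$ for all $t\in\mathbb T^2$, where the $2m$ vectors $\pm\nu_c\in\mathbb Z^2$ are distinct.*

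*Then for every $\delta>0$ and all large $N$, there are $N'\in[(1-\delta)N,N]$ and a real orthogonal matrix $O$ of order $2mN'$ with the following property. Cut each row of $\sqrt{2mN'}\,O$ into blocks of length $2m$. The empirical law of the blocks is within $\delta$, in $p$-Wasserstein distance, of the law of $\sqrt2(\operatorname{Re}\xi,\operatorname{Im}\xi)$.*

*Proof.* Realize $\xi$ as a function $f$ on $\mathbb T$. Then $F_c(\theta_1,t)=f_c(\theta_1)e(\nu_c\cdot t)$ realizes the same law on $\mathbb T^3$. By Fejér approximation we may take the $F_c$ to be trigonometric polynomials. The $2m$ sets $\pm\operatorname{spec}F_c$ are disjoint.

We will change $F$ by arbitrarily small amounts in $L^p$. We will also replace $F(\theta)$ by $F(\theta+Q(z))$ for new uniform variables $z$, which preserves its law.

**Step 1: non-parallel frequencies.** Take $Q(z)=v(z_1+\dots+z_D)$ on $[0,1)^D$, where $a=\kappa\cdot v\notin\mathbb Z$ for each frequency $\kappa$ of $F$. The character $e(\kappa\cdot\theta)$ is multiplied by $\prod_i e(az_i)$.

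A resulting frequency $(\kappa,\zeta)$ fails to be primitive only if $\zeta\in d\mathbb Z^D$ for a divisor $d>1$ of $\gcd\kappa$. Projection onto these $\zeta$ averages each $z_i$ over shifts by $1/d$. The projected function therefore has modulus
$$\Big|\frac1d\sum_{j=0}^{d-1}e(aj/d)\Big|^D,$$
which tends to zero as $D\to\infty$. By inclusion–exclusion, the whole non-primitive part is uniformly small.

Delete it, take Fejér means, and normalize each component in $L^2$. All frequencies are now primitive, distinct, and not negatives of one another. Hence they are pairwise non-parallel.

**Step 2: equal amplitudes.** List the terms of all components as $a_ie(\kappa_i\cdot\theta)$, $1\le i\le I$, with $a_i\ne0$. Choose $u_j$ orthogonal to $\kappa_j$ and to no other $\kappa_i$. Put
$$v_j=u_j+\frac{\tau|a_j|^2\,\kappa_j}{|\kappa_j|^2\prod_{i\ne j}|\kappa_j\cdot u_i|}.$$
As $\tau\to0$, we have $\prod_j|\kappa_i\cdot v_j|=\tau|a_i|^2(1+o(1))$ for every $i$.

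Take $Q(z)=\frac T2\sum_jv_jz_j^2$ on $[0,1)^I$. Term $i$ is multiplied by $\prod_je(\lambda_{ij}z_j^2/2)$, where $\lambda_{ij}=T\kappa_i\cdot v_j$.

As $\lambda\to\infty$, the function $e(\lambda z^2/2)$ is approximated in $L^p[0,1)$ by
$$P_\lambda(z)=\lambda^{-1/2}\sum_{0\le j<\lambda}e\Big(jz-\frac{j^2}{2\lambda}+\frac18\Big).$$
Indeed, its $j$th Fourier coefficient is
$$\lambda^{-1/2}e(-j^2/2\lambda)\int_{-j/\sqrt\lambda}^{(\lambda-j)/\sqrt\lambda}e(w^2/2)\,dw .$$
The integral is bounded, and equals $e(1/8)+o(1)$ for all but $o(\lambda)$ of these $j$. The two functions thus have norms and inner product tending to $1$, so they are close in $L^2$. The second derivative test [14, Theorem 2.2] bounds $P_\lambda$ uniformly, so they are close in $L^p$. For negative $\lambda$, take conjugates.

Choose $\tau$ small and then $T$ large. Term $i$ is now approximated by $(1+o(1))T^I\tau|a_i|^2$ characters, with coefficients of modulus $(1+o(1))(T^I\tau)^{-1/2}$. Let $M$ be the largest number of characters in a component, so that $M=(1+o(1))T^I\tau$. Rescale each term so that its coefficients have modulus $M^{-1/2}$.

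Pad each component to exactly $M$ characters, using $o(M)$ terms $M^{-1/2}e(z')$ in fresh independent variables $z'$. By Khintchine's inequality the padding is small in $L^p$. We have reduced to
$$F_c(\theta)=M^{-1/2}\sum_{i=0}^{M-1}\omega_{ci}\,e(\kappa_{ci}\cdot\theta),\qquad|\omega_{ci}|=1,\quad\theta\in\mathbb T^r.$$
The $\kappa_{ci}$ are still primitive and pairwise non-parallel.

**Step 3: a finite field.** Let $q\equiv1+2mM\pmod{4mM}$ be a large prime. Let $\operatorname{ind}$ be a discrete logarithm on $\mathbb F_q^*$, reduced modulo $2mM$. Then $\operatorname{ind}(-1)=mM$. Define
$$H=\{\operatorname{ind}=0\},\qquad H'=\{\operatorname{ind}\equiv0\bmod M\},$$
so that $|H'|=2m|H|=(q-1)/M$.

Fix any $A$. We claim that for large $q$ there is $u\in\mathbb F_q^r$ such that $\lambda_{ci}=\kappa_{ci}\cdot u$ has index $cM+i$, and $\kappa\cdot u\ne0$ for all integer vectors with $0<|\kappa|\le A$.

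Choose generic $u_0,u_1\in\mathbb Z^r$ and try $u=u_0+wu_1$ with $w\in\mathbb F_q$. For large $q$, all these linear functions of $w$ are nonconstant, and the functions $\kappa_{ci}\cdot u$ have distinct roots. We use Weil's bound [15, Theorem 5.41]: if $\chi$ is a multiplicative character of order $d>1$, and $P$ has $l$ distinct roots and is not a constant times a $d$th power, then $|\sum_w\chi(P(w))|\le(l-1)\sqrt q$. Expanding the index conditions in characters shows that $q(2mM)^{-mM}+O(\sqrt q)$ values of $w$ satisfy them. The remaining conditions exclude boundedly many values, proving the claim.

Let $A\to\infty$ slowly with $q$. By Weyl's criterion, the points $tu/q$, $t\in\mathbb F_q$, equidistribute in $\mathbb T^r$. The joint law of
$$\tilde f_c(t)=F_c(tu/q)=M^{-1/2}\sum_i\omega_{ci}\,e(\lambda_{ci}t/q)$$
therefore converges to that of $F$.

**Step 4: the matrix.** Index rows by $(x,\gamma)\in\mathbb F_q\times H'$ and blocks by $(s,y)\in H\times\mathbb F_q$. Let $B$ be the square matrix whose corresponding block is
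$$\sqrt2\,(\operatorname{Re}\tilde f,\operatorname{Im}\tilde f)(sx+\gamma y).$$
The argument $sx+\gamma y$ is uniform on $\mathbb F_q$, so the blocks have the desired law.

The numbers $\pm\lambda_{ci}s$ are all distinct. For fixed $c$, the numbers $\lambda_{ci}\gamma$ run once through $\mathbb F_q^*$. Summing first over $x$ and then over $\gamma$ gives
$$\sum_{x,\gamma}\tilde f_c(sx+\gamma y)\overline{\tilde f_{c'}(s'x+\gamma y')}=\frac qM\,\delta_{cc'}\delta_{ss'}(q\delta_{yy'}-1).$$
The same sum without the conjugate is zero. Thus $B^{\mathsf T}B=\frac{q^2}M(I-\Pi)$, where $\Pi$ averages over $y$. Each column of $B$ also sums to zero over $x$, for every $\gamma$.

Take an orthogonal matrix of order $|H'|$ with entries at most $\sqrt{2/|H'|}$ in size, such as the discrete Hartley matrix. Index its rows by $\gamma$, and its columns by $s$ and the position within a block. Extend it constantly in $x$ and $y$, and divide by $q$ to obtain $C$. Then $C^{\mathsf T}C=\Pi$ and $C^{\mathsf T}B=0$. Hence
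$$O=\frac{\sqrt M}{q}B+C$$
is orthogonal.

Here $N'=q(q-1)/(2mM)$, and $\sqrt{2mN'}\,O=\sqrt{1-1/q}\,B+O(q^{-1/2})$ entrywise. By the prime number theorem in progressions, consecutive admissible values of $N'$ have ratio tending to $1$. $\square$

**Proof of Theorem 1.** Let $d_R$ be the $p$-Wasserstein distance between laws of fields in $L^p$ of the ball of radius $R$, with normalized measure. By tightness and a diagonal argument, it suffices to make $d_R(X_G,X)$ arbitrarily small for fixed $R$ and all large $L$. We choose parameters in the order $\epsilon,\eta,\ell,\delta,L$. Write
$$\Omega_\eta=\{k_-+\eta\le|k|\le k_+-\eta\}.$$

**Step 1: a periodic approximation.** Given $\epsilon>0$, there are $\eta\le\epsilon$ and a field $X'$, jointly stationary with $X$, such that
$$\mu_{X'}\le\mu_X,\qquad \operatorname{supp}\mu_{X'}\subset\Omega_{2\eta},\qquad \|X'(0)-X(0)\|_p\le\epsilon .$$
For $p=2$, take the spectral projection onto $\Omega_{2\eta}$. For $p>2$, multiply $X$ by the indicator that all its frequencies lie in $\Omega_{2\eta}$. This event is translation invariant. Its probability tends to $1$ as $\eta\to0$, since $\mu_X$ gives no mass to $\partial\Omega\cup\{0\}$.

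Restrict $X'$ to $[0,\ell)^2$ and extend it periodically. By Plancherel and $\mu_{X'}\le\mu_X$, each Fourier coefficient has mean square at most $1/(|\Omega|\ell^2)$.

Apply a smooth even multiplier with values in $[0,1]$, equal to $1$ on $\Omega_{2\eta}$ and supported in $\Omega_\eta$. Its kernel decays rapidly and fixes $X'$. So the result differs from $X'$ by $o(1)$ in $L^p$, averaged over the square, as $\ell\to\infty$. Translate it uniformly at random.

Let $2m$ be the number of points of $\ell^{-1}\mathbb Z^2$ in $\Omega_\eta$. For large $\ell$, $2m\le|\Omega|\ell^2$. We may therefore add an independent stationary Gaussian field that raises each coefficient's mean square to exactly $1/(2m)$. Its variance is at most $2\epsilon+o(1)$. We obtain a stationary field
$$Y(x)=(2m)^{-1/2}\sum_{c<m}\big(\xi_ce(k_c\cdot x)+\text{c.c.}\big),\qquad d_R(Y,X)\le C\sqrt\epsilon+o(1).$$
The vector $\xi$ satisfies the hypotheses of Lemma A.1, with $\nu_c=\ell k_c$.

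**Step 2: orthonormal windows.** Choose a smooth $w$ supported in $(-\eta,1+\eta)^2$, with $0\le w\le1$, $w=1$ on $[\eta,1-\eta]^2$, and $\sum_{y\in\mathbb Z^2}w(\cdot+y)^2=1$. The $2m$ functions
$$\sqrt2\,w(x/\ell)\cos(2\pi k_c\cdot x),\qquad-\sqrt2\,w(x/\ell)\sin(2\pi k_c\cdot x)$$
are orthonormal for the measure $\ell^{-2}dx$.

The arena holds $N=\lfloor L/((1+2\eta)\ell)\rfloor^2$ disjoint translates of the window. Take $N'$ and $O$ from Lemma A.1, with $\delta\le\eta$, and use $N'$ of these translates. Call the resulting $2mN'$ orthonormal functions $\psi_a$.

To move them into $V_L$, apply a smooth even multiplier equal to $1$ on $\Omega_{\eta/2}$ and supported in $\Omega$. The Fourier transform of the change involves only the tails of $\hat w$ beyond $\ell\eta/2$. So, for every $A$, the change in $\psi_a$ is at most
$$C_A\,\ell^{-A}\big(1+\operatorname{dist}(x,\text{window }a)/\ell\big)^{-3}.$$
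The new Gram matrix is $I+E$, where $E$ has absolute row sums $O(\ell^{-A})$ for every $A$. Apply $(I+E)^{-1/2}$, expanded as a power series. This gives orthonormal $\tilde\psi_a\in V_L$ with
$$\sup_x\sum_a|\tilde\psi_a-\psi_a|+\sup_a\ \ell^{-2}\!\int|\tilde\psi_a-\psi_a|=O(\ell^{-A}), \tag{4}$$
uniformly in $L$.

**Step 3: the cells.** Match the blocks of $O$ to the windows, and set
$$g_j=\frac L\ell\sum_aO_{ja}\tilde\psi_a .$$
These are orthonormal in $V_L$, and there are $(1-O(\eta))n$ of them.

The coefficients satisfy $\|\xi_c\|_p\le\sqrt{2m}\,\|Y(0)\|_p=O(\ell)$. By (4) and Schur's test, replacing $\tilde\psi_a$ by $\psi_a$ changes the cells by $o(1)$ in $L^p$, averaged over $j$.

After this replacement, a cell on a window equals $L/(\ell\sqrt{N'})=1+O(\eta)$ times the window function times a periodic pattern. As the cell and window vary, the law of the pattern is arbitrarily close to that of $Y$ when $\delta$ is small.

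The edges and unused areas, enlarged by $R$, occupy a fraction $O(\eta)$ of the arena. Since $Y$ is stationary, they contribute $O(\eta)$ to the $p$th moment. The field sampled from these cells is therefore within $O(\eta^{1/p})+o(1)$ of $Y$ in $d_R$.

**Step 4: completing the basis.** Let $W$ be the orthogonal complement of these cells in $V_L$, and let $K_W(x)$ be the sum of squares of an orthonormal basis of $W$. Then $K_W\le n$ and $\langle K_W\rangle=\dim W=O(\eta n)$.

Enlarge $W$ to $W'$ by adjoining the $\lceil\eta^{2/p}n\rceil$ cells of smallest $L^p$ norm. These norms are bounded, and $d=\dim W'$ is of order $\eta^{2/p}n$. We have
$$\langle(K_W/d)^{p/2}\rangle\le(n/d)^{p/2}\dim W/n=O(1).$$
Convexity gives the same bound for the contribution of the adjoined cells. So $\langle(K_{W'}/d)^{p/2}\rangle=O(1)$.

A uniformly random unit vector $g\in W'$ satisfies $\mathbb E|g(x)|^p\le C_p(K_{W'}(x)/d)^{p/2}$. Some orthonormal basis of $W'$ therefore has $\sum\langle|g|^p\rangle=O(d)$. Use it in place of the adjoined cells. This gives a population, and moves the sampled field by $O(\eta^{2/p^2})$ in $d_R$.

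All errors tend to zero with $\epsilon$. $\square$

**Proof of Corollary 2.** Theorem 1 with $p=2$ gives the lower bound.

For the upper bound, take any population and delete the constant Fourier mode if it is present. This changes $X_G(0)$ by at most $n^{-1/2}$ in $L^2$, and makes its mean zero. Tile the plane by $L\times L$ squares with a uniform random offset, and put an independent copy of the field on each square.

The resulting stationary field has the same one-point law. Its covariance is the old one multiplied by $\prod_i(1-|x_i|/L)_+$. Its spectral density is therefore
$$\frac{L^2}n\sum_k\prod_{i=1}^2\operatorname{sinc}^2\big(L(\zeta_i-k_i)\big)\le\frac{L^2}n=\frac{1+o(1)}{|\Omega|},$$
where $\operatorname{sinc}t=\sin(\pi t)/(\pi t)$ and $k$ runs over the retained frequencies. This density has mass $1-o(1)$ on $\Omega$.

Project onto $\Omega$, and rescale by $1-o(1)$ so that the density is at most $1/|\Omega|$. Then add an independent Gaussian field to make it white. These changes are $o(1)$ in $L^2$, so they change $\mathbb E\sigma$ by $o(1)$, uniformly over populations. $\square$

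## B Optimal patterns in a narrow band

The next lemma adapts the planar geometry behind Zygmund's $L^4$ inequality [16] to stationary fields, whose spectra need not be discrete. For finitely many waves, it is the usual Landau comparison of hexagons with other patterns [10].

**Lemma B.1.** *Let $\sigma$ be as in (3). Let $X$ be stationary, with spectral measure on the unit circle, $\mathbb EX^2=1$ and $\mathbb EX^4<\infty$. Then $\mathbb E\sigma(X)\le\Phi_*$, with equality only if $X$ is almost surely a regular hexagonal map.*

*Proof.* First let $X$ be ergodic, with arbitrary variance $v$. Let $\mu$ be its spectral measure. Let $\nu$ be the spectral measure of $X^2$, which is supported in $|K|\le2$. Ergodicity gives $\nu(\{0\})=v^2$.

**Fourth moments.** For a polynomial $P(k_1,\dots,k_4)$, define
$$[P]=\mathbb E\,P(D_1,\dots,D_4)X(x_1)\cdots X(x_4)\big|_{x_i=0},\qquad D=\nabla/2\pi i .$$
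This functional is symmetric. It vanishes on the ideal generated by the $|k_i|^2-1$ and the components of $\sum k_i$. Put
$$s=|k_1+k_2|^2,\qquad t=|k_1+k_3|^2,\qquad u=|k_1+k_4|^2 .$$
Modulo the ideal, $s+t+u=4$ and the three vectors $k_1+k_i$ are pairwise orthogonal. Three planar vectors have zero Gram determinant, so $stu=0$ modulo the ideal.

For any polynomial $r$, we have $[r(s)]=\int r(|K|^2)\,d\nu$. By symmetry and $stu=0$, for every $N$,
$$[t(4-t)r(t)]=[t(s+u)r(t)]=2[tu\,r(t)]=2[(1-s/4)^Ntu\,r(t)].$$

Write $tu\,r(t)$ as a sum of products $P'(k_1,k_2)P''(k_3,k_4)$. Each factor defines a square-integrable stationary field, quadratic in $X$, with spectrum in $|K|\le2$. On such fields, $(1-|D|^2/4)^N$ converges to the projection onto frequency zero, which is the expectation. The right side therefore tends to
$$2\iint t(4-t)r(t)\,d\mu(k)\,d\mu(k'),\qquad t=|k+k'|^2 .$$
It follows that on the interval $(0,4)$, the law of $|K|^2$ under $\nu$ is twice the law of $|k+k'|^2$ under $\mu\otimes\mu$.

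Since $3[s]=4[1]$ and $\mu$ is even,
$$\mathbb EX^4=\frac38\int(4-|K|^2)\,d\nu=\frac32v^2+\frac32\,\mu\otimes\mu\{k\ne\pm k'\}.$$
Define $y\ge0$ by $y^2=\frac32\,\mu\otimes\mu\{k\cdot k'=\pm\frac12\}$. Then $\nu\{|K|=1\}=\frac23y^2$. Only this part of $X^2$ correlates with $X$, so
$$\mathbb EX^3\le\sqrt{2v/3}\;y,\qquad \mathbb EX^4\ge\tfrac32v^2+y^2 . \tag{5}$$

By Fubini, only atoms of $\mu$ contribute to $y$. Group them into regular hexagons, whose antipodal pairs have masses $w_1,w_2,w_3$. Then
$$y^2=3\sum(w_1w_2+w_2w_3+w_3w_1)\le\sum(w_1+w_2+w_3)^2\le v^2 .$$
For $v>0$, equality holds only if $\mu$ is uniform on one regular hexagon.

**A supporting line.** By (5),
$$\mathbb E\sigma(X)\le\phi(v,y):=2b\sqrt v\,y-y^2-\tfrac32v^2 .$$
We claim that for $0\le y\le v$,
$$\phi(v,y)\le\Phi_*+(3b-5)(v-1), \tag{6}$$
with equality only at $v=y=1$.

If $v\le b^2$, then $\phi$ is strictly increasing in $y$ on $[0,v]$. At $y=v=z^2$, the right side of (6) minus the left side is
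$$(z-1)^2\big(\tfrac52z^2+(5-2b)z+\tfrac52-b\big),$$
and the second factor is positive.

If $v>b^2$, then $\phi\le b^2v-\frac32v^2$. This bound equals $\phi(b^2,b^2)$ at $v=b^2$, and beyond that point its slope is less than $-2b^2\le3b-5$. This proves (6).

For general $X$, apply (6) to each ergodic component and average, using $\mathbb Ev=1$. This gives $\mathbb E\sigma(X)\le\Phi_*$.

If equality holds, almost every component has $v=y=1$ and $\mathbb EX^3=\sqrt{2/3}$. Such a component is $\sum_{i=1}^3A_ie(k_i\cdot x)+\text{c.c.}$ on a regular triad. The $|A_i|$ are translation invariant, so they equal $6^{-1/2}$. Finally, $\mathbb EX^3=12\,\mathbb E\operatorname{Re}(A_1A_2A_3)=\sqrt{2/3}$ forces $A_1A_2A_3>0$, which gives the form (2). $\square$

**Proof of Theorem 3.** *Part 1.* Apply Theorem 1 with $p=4$ to the white hexagonal field of Section 3.

*Part 2.* The lower bound on the scores bounds the fourth moments of $X_{G_i}$. These fields are therefore tight, with uniformly integrable squares and cubes. Any subsequential limit $X$ has variance $1$, finite fourth moment, and spectrum on the unit circle. By Fatou's lemma, $\mathbb E\sigma(X)$ is at least the upper limit of the scores along the subsequence. Lemma B.1 gives both conclusions.

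*Part 3.* Take orthogonal $k_1,k_2$ of equal length $a\in(1,\rho/\sqrt2)$. Then $k_1$, $k_2$ and $k_1\pm k_2$ lie in $\Omega$. Let $h$ be the hexagonal map on $k_1,k_2,-k_1-k_2$ with $x_0=0$, and put
$$h_\epsilon=\frac{h+2\epsilon\cos(2\pi(k_1-k_2)\cdot x)}{\sqrt{1+2\epsilon^2}} .$$
The Fourier coefficients of $(\sqrt6h)^2$ and $(\sqrt6h)^3$ at $k_1-k_2$ are $2$ and $6$. The derivative of the score at $\epsilon=0$ is therefore
$$2\big(\sqrt6\,b-4/\sqrt6\big)>0 .$$
Fix $\epsilon$ for which $h_\epsilon$ scores more than $\Phi_*$.

Randomize $a$ uniformly over a compact subinterval, and randomize the orientation and translation. This gives a stationary field with a bounded radial spectral density on $\Omega$. Use this field with a probability small enough that its weighted density is at most $1/|\Omega|$. Otherwise use a regular hexagonal map with uniform phases, drawing $k_1$ from the remaining density.

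The mixture is white and bounded, its samples are trigonometric polynomials, and its score exceeds $\Phi_*$. Apply Theorem 1 with $p=4$. $\square$

## C Frustration of periodic grids

**Proof of Theorem 4.** If $h_j\notin V_L$, then $\|g_j-h_j\|^2\ge1/3$. Replace each such $h_j$ by zero, and let $\Delta=\sum_j\|g_j-h_j\|^2$ after the replacement. This is at most three times the original sum. At most $\Delta$ cells have $h_j=0$.

For $k\in\Omega\cap L^{-1}\mathbb Z^2$, define
$$u_k=(\hat g_j(k))_j,\qquad u_k'=(\hat h_j(k))_j,\qquad \delta_k=|u_k-u_k'| .$$
The $u_k$ are orthonormal in $\mathbb C^n$, and $\sum_k\delta_k^2=\Delta$. The number of maps $h_j$ that use $k$ is $6|u_k'|^2\le6(1+\delta_k)^2$.

Call $k$ *bad* if $\delta_k>1/14$. A bad frequency is used at most $1350\,\delta_k^2$ times. Bad frequencies come in pairs $\pm k$, so at most $675\Delta$ of the maps use one.

Now let $T$ be a triad with no bad frequency, used by the maps with indices in a nonempty set $J$. Then $|J|\le6(15/14)^2<7$. Put $s=\sum_{j\in J}h_j$.

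Each element of $T$ can be written as $k-k'$ with $k,k'\in T$. No other triad in $\Omega$ contains both $k$ and $k'$. Such a triad would contain $k+k'$, which is impossible because
$$|k+k'|^2+|k-k'|^2\ge4>2\rho^2 .$$
By (2), $\hat h_j(k)\overline{\hat h_j(k')}=6^{-1/2}\hat h_j(k-k')$ for $j\in J$. Since $u_k\perp u_{k'}$,
$$6^{-1/2}|\hat s(k-k')|=|\langle u_k',u_{k'}'\rangle|\le\frac2{14}+\frac1{196}=\frac{29}{196}.$$
Summing the squares over the six frequencies gives $\|s\|\le174/196$.

If $\|g_j-h_j\|\le1/14$ for every $j\in J$, then orthonormality would give
$$\|s\|\ge\sqrt{|J|}-\frac{|J|}{14}\ge\frac{13}{14}=\frac{182}{196},$$
a contradiction. Each such triad therefore has a cell with $\|g_j-h_j\|^2>1/196$. These triads account for at most $6\cdot196\,\Delta$ cells.

Altogether,
$$n\le(1+675+1176)\Delta=1852\,\Delta .$$
The original mean square distance is thus at least $1/5556>10^{-4}$.

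For the last assertion, consider a unit-norm map on a triad in $L^{-1}\mathbb Z^2$. The pair $(k_1\cdot x,k_2\cdot x)$ is uniform on $\mathbb T^2$. The score is therefore the same continuous function of the three complex amplitudes for every triad. By Lemma B.1, applied to a regular triad, its maximum is $\Phi_*$ and is attained only at hexagonal maps.

By compactness there is $c'>0$, depending only on $b$, such that
$$\Phi_*-\langle\sigma(g)\rangle\ge c'\big(\operatorname{dist}(g)^2-\tfrac12\cdot10^{-4}\big),$$
where $\operatorname{dist}(g)$ is the distance to the hexagonal maps on that triad. Averaging over the cells and using the first assertion gives $S(G)\le\Phi_*-\frac12\,c'\,10^{-4}$. $\square$
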